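# Verifying Nested PCTL Formulas on Planar Gaussian Process Dynamics Takes Non-Elementary Data and Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification by Gaussian process (GP) regression and finite abstraction runs in time polynomial in the sizes of the dataset and the abstraction. We show that, for nested PCTL specifications, no elementary function of the formula size bounds how large these two objects must be. We consider deterministic planar systems with two actions, drawn from a fixed squared-exponential GP prior. For six fixed regions of interest, we construct formulas with $O(k)$ distinct subformulas and nested unbounded until operators. Let $\mathrm{Tower}(k)$ be a tower of $k$ twos. Every procedure that uses at most $\mathrm{Tower}(k)$ samples misclassifies initial states of expected area at least $c$, where $c>0$ does not depend on $k$. This holds even for noise-free, adaptively chosen samples. Moreover, with prior probability at least $c$, every partition into at most $\mathrm{Tower}(k)$ convex cells leaves area at least $c$ undecided, even if the dynamics are known. In contrast, without unbounded until operators, a number of noise-free samples doubly exponential in the horizon achieves any fixed expected error.

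## I. Introduction

When the dynamics of a safety-critical system are unknown, they must be learned before they can be verified. Skovbekk, Laurenti, Frew, and Lahijanian [1] give a framework for this task. It learns a deterministic system with finitely many actions by GP regression, builds an interval Markov decision process (MDP), and checks a formula of probabilistic computation tree logic (PCTL). Each cell of the abstraction is reported as satisfying, violating, or indeterminate ($Q^{\mathrm{yes}}$, $Q^{\mathrm{no}}$, $Q^?$).

The running time of that framework is polynomial in the number of samples, the number of cells, and the size of the formula. This leaves open how many samples and cells make $Q^?$ small. The last case study of [1] has a nested formula, and about a quarter of its state space remains indeterminate after $10^5$ samples and over $3\cdot10^5$ cells. One may hope that sharper error bounds, active sampling, or better refinement would keep these costs moderate, at least for typical systems.

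This article proves a limit on all such improvements. We work in a setting that favors the verifier: the system is planar, has two actions, and is drawn from a known GP prior. Our contributions are:

1. an average-case lower bound, showing that formulas with $O(k)$ distinct subformulas can require more than $\mathrm{Tower}(k)$ samples to reach a fixed small error;
2. the same lower bound on the number of convex cells, for a set of systems whose prior probability is bounded away from zero; and
3. a doubly exponential upper bound for bounded-horizon formulas, which shows that unbounded until is essential to the first result.

The mechanism is as follows. A rotation by a Diophantine angle takes a long time to visit a short arc twice, so the arc serves as a slow clock. An orbit that must stay near a *repelling* invariant circle until this clock has struck twice must start exponentially close to the circle. The second action lays the circle across this thin neighborhood, which marks out an exponentially shorter arc. A nested formula can consult the new arc on a side branch of the computation tree without disturbing the clock. The construction can therefore be repeated any number of times on the same system.

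### A. Related Work

GP-based abstractions were used for safety in [2] and for PCTL in [1], building on interval MDP model checking [3]. See [4] for a recent survey. Recent convergence results concern stochastic systems. They cover refinement for known models over finite horizons [5] and non-parametric abstractions of unknown models [6]. Our question is how the required resources grow with the formula.

The closest lower bound we know is that of Yang, Littman, and Carbin [7]. They show that linear temporal logic objectives that cannot be decided within a finite horizon admit no sample bound that is uniform over MDPs. Their hard instances depend on the sample budget, through a transition probability that tends to zero, so they do not give a bound under a fixed distribution. Worst-case bounds exponential in the dimension are known for identifying linear systems [8]. Here the dimension, prior, regions, and accuracy are fixed, and only the formula grows. We know of no earlier non-elementary lower bound in such a setting.

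Several ingredients are borrowed. Using one yardstick to define an exponentially longer one is the pattern of the classical non-elementary bounds in logic [9]. The fact that a long forced stay near a repeller creates an exponentially thin channel underlies the superpersistent transients of Grebogi, Ott, and Yorke [10]. Our proof that Diophantine circles have positive probability adapts an argument of Herman [11]. The description of first entrances of a rotation into an arc is classical [12].

## II. Problem Formulation

We consider the process of [1] in the plane, with two actions:
$$
\mathbf x(i+1)=f_{\mathbf a(i)}(\mathbf x(i)),\qquad \mathbf a(i)\in\{1,2\}.
$$
We identify $\mathbb R^2$ with $\mathbb C$ and take $X=[-2,6]\times[-4,4]$. Leaving $X$ leads to an absorbing state with no labels. We write $|B|$ for area or length, and set $\mathrm{Tower}(0)=1$ and $\mathrm{Tower}(k+1)=2^{\mathrm{Tower}(k)}$.

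### A. Probability Measure

**Assumption 1.** The four components of $f=(f_1,f_2)$ are independent centered GPs with kernel
$$
\kappa(x,x')=g(x)g(x')\exp\big(-|x-x'|^2/2\ell^2\big),
$$
where $\ell>0$ and $g$ is smooth and positive. Their joint law is $\Pi$.

The case studies of [1] use $g=1$ and $\ell=1$. The factor $g$ is needed only in Remark 1.

### B. PCTL Specifications

We use the standard semantics for systems with actions [13]: each operator $\mathrm P_{\bowtie p}[\psi]$ requires its bound to hold under every strategy. Define
$$
\mathsf E[\psi]:=\neg\,\mathrm P_{\le0.05}[\psi],\qquad \mathsf{EX}\,\phi:=\mathsf E[\mathcal X\phi].
$$
Then $\mathsf E[\psi]$ holds exactly when some action sequence produces a trajectory satisfying $\psi$. Indeed, playing such a sequence gives probability one, and otherwise every strategy gives probability zero. It makes no difference whether strategies observe the state with noise. Let $\mathrm{Sat}_f(\phi)\subseteq X$ be the set of states that satisfy $\phi$.

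### C. Problem Statement

A *verifier with $d$ samples* chooses pairs $(x_i,a_i)\in X\times\{1,2\}$ for $i\le d$, adaptively and possibly at random. It observes each $f_{a_i}(x_i)$ exactly and then outputs a set $\hat X_0\subseteq X$. All its choices are measurable, and its computation is unlimited. Its *error* on $\phi$ is
$$
\mathbb E\,\big|\hat X_0\,\triangle\,\mathrm{Sat}_f(\phi)\big|,\qquad f\sim\Pi .
$$
Such a verifier can simulate trajectory data and measurement noise, so lower bounds carry over to those settings.

A cell is *mixed* if it contains both satisfying and violating states. Any correct classification of cells must put every mixed cell in $Q^?$.

**Problem 1.** For fixed regions and accuracy, how do the required numbers of samples and cells grow with the formula?

We measure a formula by its number of distinct subformulas, which is what a bottom-up model checker processes.

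## III. Preliminaries

### A. Gaussian Process Regression

Sample paths of $\Pi$ are smooth. For every center $x$, the functions
$$
y\mapsto g(y)\,e^{-|y-x|^2/2\ell^2}\,\frac{((y-x)/\ell)^\alpha}{\sqrt{\alpha!}},\qquad \alpha\in\mathbb N^2, \tag{1}
$$
form an orthonormal basis of the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of $\kappa$ [14]. Hence $\mathcal H$ is dense in $C^5(X)$, and $\Pi$ charges every nonempty $C^5$-open set. Translating the components by elements of $\mathcal H$ preserves $\Pi$-null sets [15].

Given exact samples, the components of $f$ remain independent and Gaussian. The two components of $f_a(x)$ have the same standard deviation,
$$
\sigma_a(x)=\sup\{h(x):\ \|h\|_\kappa\le1,\ h=0\text{ at the points sampled under action }a\}. \tag{2}
$$

### B. Invariant Circles

We use two published theorems in the following forms.

**Lemma 1** (Hirsch, Pugh, and Shub [16, Thm. 4.1]). *Suppose a smooth local diffeomorphism of the plane fixes a circle pointwise, and uniformly contracts or uniformly expands the normal direction. Then every $C^5$-close map has a unique nearby invariant circle. It is of class $C^5$ and tends to the original circle in $C^5$ as the perturbation tends to zero.*

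Let $\|t\|$ be the distance from $t$ to $\mathbb Z$. We call $\omega$ *Diophantine* if $\|q\omega\|\ge\gamma q^{-2}$ for some $\gamma>0$ and all integers $q\ge1$. Almost every number is Diophantine.

**Lemma 2** (Yoccoz [17]). *An orientation-preserving $C^5$ circle diffeomorphism with Diophantine rotation number is $C^2$-conjugate to a rotation.*

For Diophantine $\omega$, there is a constant $K$ such that, for $0<s<1$,
$$
\{i\omega:\ 0\le i\le Ks^{-2}\}\ \text{ is $s$-dense in }\mathbb R/\mathbb Z. \tag{3}
$$
Indeed, Dirichlet's theorem gives a reduced fraction $p/q$ with $q\le Q$ and $|q\omega-p|\le1/Q$. Then $q\ge\sqrt{\gamma Q}$, and the first $q$ multiples of $\omega$ are $2/q$-dense.

## IV. Hard Systems and Formulas

### A. Dynamics and Regions of Interest

Let $\varrho(x)=|x|-1$, $\mathcal A=\{|\varrho|\le1/20\}$, and $P=4+\mathcal A$. For $x=(1+r)e^{\mathrm i\vartheta}\in\mathcal A$, define
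$$
\begin{aligned}
F_1(x)&=(1+3r)e^{\mathrm i\vartheta}, &\qquad F_1(4+x)&=\sqrt2+x,\\
F_2(x)&=4+x, & F_2(4+x)&=4+(1+r/3)e^{\mathrm i\vartheta}.
\end{aligned}
$$
Extend both maps smoothly to $X$. Thus $F_1$ has a repelling circle in $\mathcal A$, and $F_2$ has an attracting circle in $P$. The map $F_1$ sends the second circle across the first, with orthogonal crossings at $e^{\pm\mathrm i\pi/4}$.

For a width $w\in[1/200,1/100]$, the regions of interest are $P$ and
$$
R=\{|\varrho|<w\},\quad R^\pm=\{w/5<\pm\varrho<w\},\quad Z=\{|\varrho|\le 2w/3\},\quad S=R\cap\{\operatorname{Im}x>0\}.
$$
We use the same letters for their atomic propositions.

Fix small open $C^5$-balls $\mathcal U_a$ around $F_a$. Their radius is an absolute constant, small enough for the closeness statements below. For $f\in\mathcal U_1\times\mathcal U_2$,
$$
f_2(R\cup P)\subset P,\qquad f_1(R\cup P)\cap P=\emptyset. \tag{4}
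$$
So, from a state in $R\cup P$, only action 1 can lead to $R$ and only action 2 can lead to $P$.

Write $T=f_1$ and $G=f_1\circ f_2$. By Lemma 1, $T$ has an invariant circle $\mathcal C$, and $f_2$ has an invariant circle $\Gamma$. Let $\xi$ and $b$ be the signed radial distances to $\mathcal C$ and $\Gamma$, positive on the outside. On $R$ and $P$, respectively,
$$
\xi(Tx)=\Lambda(x)\xi(x),\qquad b(f_2y)=\lambda(y)b(y), \tag{5}
$$
where $\Lambda$ is $C^1$-close to $3$ and $\lambda$ is $C^1$-close to $1/3$. Let $\omega$ and $\omega'$ be the rotation numbers on $\mathcal C$ and $\Gamma$. Let $\mathcal G$ be the set of $f\in\mathcal U_1\times\mathcal U_2$ for which both are Diophantine.

**Proposition 1.** $\Pi(\mathcal G)>0$.

All propositions are proved in the Appendix.

### B. Basic Estimates

Fix $f\in\mathcal G$ and $w$. In the rest of this section and in its proofs, $K$ denotes constants that depend only on $f$ and $w$. Define the *run length*
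$$
\operatorname{run}(x)=\inf\{i\ge0:T^ix\notin R\}.
$$
Since $2\le\Lambda\le4$, for every $m\ge1$ we have
$$
|\xi(x)|\le w4^{-m}\ \Longrightarrow\ \operatorname{run}(x)\ge m\ \Longrightarrow\ |\xi(x)|\le2^{-m}. \tag{6}
$$

Lemma 2 gives an angle coordinate $\theta$, constant on rays, with $\theta(Tx)=\theta(x)+\omega+O(|\xi(x)|)$. Along a run, these errors are dominated by a geometric series. Hence, for $z\in\mathcal C$ and $i<\operatorname{run}(x)$,
$$
|T^ix-T^iz|\le K\big(|x-z|+|\xi(T^ix)|\big). \tag{7}
$$
The constant does not depend on $i$.

The distances to $0$ and $\sqrt2$ are coordinates on the upper half-plane, and this persists on compact subsets under $C^1$-small changes. So there are unique points $z_1\in\mathcal C$ and $y_*\in\Gamma$ such that $z_2:=Gz_1$ and $z_3:=f_1y_*$ lie in $\mathcal C\cap S$. Moreover,
$$
\begin{aligned}
|x-z_1|&\le K\big(|\xi(x)|+|\xi(Gx)|\big) &&\text{if }x\in R,\ Gx\in S,\\
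|y-y_*|&\le K\big(|b(y)|+|\xi(f_1y)|\big) &&\text{if }y\in P,\ f_1y\in S.
\end{aligned} \tag{8}
$$

Call $w$ *admissible* for $f$ if, for some $K$,
$$
\big|\,|\varrho(T^lGT^iz)|-w\,\big|\ge K^{-1}(i+l+1)^{-3} \tag{9}
$$
for all $z\in\{z_1,z_2,z_3\}$ and all $i,l\ge0$ for which the point is defined. These points do not depend on $w$, and $\sum_{i,l}(i+l+1)^{-3}<\infty$. By the Borel–Cantelli lemma, almost every $w$ is admissible for $f$.

### C. Formulas That Define Thin Sets

Let $n$ be a large integer. By (4), the formula $R\wedge\mathsf{EX}(R\wedge\mathsf{EX}(\cdots))$ with $m$ occurrences of $R$ says that $\operatorname{run}\ge m$. Let $\psi_1$ and $\psi_2$ be these formulas for $m=n$ and $m=n^2$. Put
$$
\mathrm{in}(\psi)=P\wedge\mathsf{EX}(S\wedge\psi),\qquad \tau_j=R\wedge\mathsf{EX}\,\mathrm{in}(\psi_j),
$$
$$
\psi_{j+2}=\mathsf E\Big[R\ \mathcal U\ \Big(\tau_j\wedge\mathsf{EX}\,\mathsf E\big[R\ \mathcal U\ (\tau_j\wedge\psi_{j+1})\big]\Big)\Big].
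$$
A state $x\in R$ satisfies $\tau_j$ exactly when $Gx\in S$ and $Gx\models\psi_j$. A state $x$ satisfies $\psi_{j+2}$ exactly when there are times $i<i'<\operatorname{run}(x)$ with
$$
T^ix\models\tau_j,\qquad T^{i'}x\models\tau_j\wedge\psi_{j+1}. \tag{10}
$$
Here $\tau_j$ is the clock. The conjunct $\psi_{j+1}$ keeps the orbit so close to $\mathcal C$ that its distance from $\mathcal C$ cannot affect the clock.

Set $m_0=0$, $m_1=M_1=n$, $m_2=M_2=n^2$, and for $j\ge1$,
$$
m_{j+2}=\lceil2^{m_j/3}\rceil,\qquad M_{j+2}=32^{M_j}+M_{j+1},\qquad \delta_j=2^{-m_{j-1}/2}.
$$

**Proposition 2.** *Let $f\in\mathcal G$, let $w$ be admissible for $f$, and let $n$ be large enough in terms of $f$ and $w$. Then, for every $j\ge1$:*

*(i) If $x\models\psi_j$, then $\operatorname{run}(x)\ge m_j$.*

*(ii) For each $z\in\{z_1,z_2,z_3\}$ there is an integer $N_j(z)\in[m_j,M_j]$ such that, whenever $|x-z|\le\delta_j$,*
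$$
x\models\psi_j\iff\operatorname{run}(x)\ge N_j(z).
$$

Part (i) says that $\mathrm{Sat}_f(\psi_j)$ is extremely thin. Part (ii) says that it is a simple strip near the three points where we use it.

### D. From Thin Sets to Fine Oscillation

A thin set contributes little to the error. We now use the attracting circle to spread its fine scale over a fixed area. Define
$$
W_j^\pm=\mathrm{in}\big(\psi_j\wedge\mathsf E[R\,\mathcal U\,R^\pm]\big),\qquad
B=\mathrm{in}\big(\mathsf E[R\,\mathcal U\,(R\wedge\neg Z)]\big),
$$
$$
\phi_j^\pm=\mathsf E\big[(P\wedge\neg W_j^\pm)\ \mathcal U\ (W_j^\pm\wedge B)\big].
$$
The formula $\phi_j^\pm$ is false outside $P$. Inside $P$, it follows the $f_2$-orbit to its first entrance into the tiny window $W_j^\pm$ and reads the bit $B$ there. Let
$$
\Omega=\{y\in P:|b(y)|\le1/n\},\qquad \varepsilon_j=2^{-m_j/4}.
$$

**Proposition 3.** *Let $f\in\mathcal G$, let $w$ be admissible for $f$, and let $n$ be large enough in terms of $f$ and $w$. For every $j\ge3$, some $\phi\in\{\phi_j^+,\phi_j^-\}$ has the following property. In every disc of radius $\varepsilon_j$ centered in $\Omega$, the formulas $\phi$ and $\mathsf{EX}\,\phi$ are both true on at least a fraction $1/n$ of the area, and both false on at least a fraction $1/n$.*

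## V. Verification

### A. Learnable Sets Cannot Oscillate

Fine oscillation does not by itself prevent learning, since a verifier may output a complicated set. However, it cannot predict both $\phi$ and $\mathsf{EX}\,\phi$ if the truth of $\phi$ changes within its uncertainty about the next state.

**Proposition 4.** *For every $\eta>0$ there are $c>0$ and $d_0$, depending only on $\eta$ and $\Pi$, with the following property. Let $\phi$ be false outside $X$, let $d\ge d_0$, and let $0<\varepsilon\le2^{-2d^2}$. Suppose that each of $\phi$ and $\mathsf{EX}\,\phi$ has a verifier with at most $d/2$ samples and error less than $c$. Then the indicator $v$ of $\mathrm{Sat}_f(\phi)$ satisfies*
$$
\Pr\big[v(f_1x)\vee v(f_2x)\ne v(f_1x)\vee v(f_2x+t)\big]\le\eta. \tag{11}
$$
*Here $f\sim\Pi$, $x$ is uniform in $X$, and $t$ is uniform in $\{|t|\le\varepsilon\}$, all independently.*

### B. The Lower Bound

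**Theorem 1.** *Under Assumption 1, there are a constant $c>0$, six regions of interest in $X$, and PCTL formulas $\Phi_1,\Phi_2,\dots$ over these regions such that $\Phi_k$ has $O(k)$ distinct subformulas and, for every $k\ge1$:*

*(a) Every verifier with at most $\mathrm{Tower}(k)$ samples has error at least $c$ on $\Phi_k$.*

*(b) With probability at least $c$ over $f\sim\Pi$, every partition of $X$ into at most $\mathrm{Tower}(k)$ convex cells has mixed cells for $\Phi_k$ of total area at least $c$. This remains true if the cells are further cut along the boundaries of the regions.*

*The regions and constants depend only on $\Pi$.*

*Proof.* For every $f\in\mathcal G$ and almost every $w$, the conclusion of Proposition 3 holds for some $n$. For fixed $n$, that conclusion is a Borel condition on $(f,w)$. By Proposition 1, Fubini's theorem, and countable additivity, there is one pair $(w,n)$ with $n\ge60$ for which it holds with prior probability $p>0$. Fix this pair. It determines the regions and all the formulas $\phi_j^\pm$.

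Let $c$ and $d_0$ be given by Proposition 4 for $\eta=p/(256n^2)$. Since $m_{j+2}/6\ge2^{m_j/6}$, we have $m_{2i+1}\ge6\,\mathrm{Tower}(i)$. So there is a constant $j_0$ such that, for every $k\ge1$, the numbers $j=2k+j_0$ and $d=\lfloor\sqrt{m_j/8}\rfloor$ satisfy
$$
d\ge\max\{d_0,\,2\,\mathrm{Tower}(k)\},\qquad \varepsilon_j\le2^{-2d^2},\qquad 32\,\varepsilon_j\,\mathrm{Tower}(k)\le\frac1{2n}.
$$
For this $j$, one formula $\phi\in\{\phi_j^+,\phi_j^-\}$ has the property in Proposition 3 on an event $\mathcal G_j$ of prior probability at least $p/2$.

Let $f\in\mathcal G_j$ and $x\in\Omega$. Then $v(f_1x)=0$ by (4), and $f_2x\in\Omega$ by (5). Whatever the value of $v(f_2x)$, the value $v(f_2x+t)$ differs from it with probability at least $1/n$ over $|t|\le\varepsilon_j$. Since $|\Omega|\ge1/n$ and $|X|=64$, the probability in (11) is at least
$$
\frac p2\cdot\frac1{64n}\cdot\frac1n=2\eta .
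$$
By Proposition 4, at least one of $\phi$ and $\mathsf{EX}\,\phi$ has no verifier with at most $d/2$ samples and error less than $c$. Take it as $\Phi_k$. Each level of the recursion adds a bounded number of subformulas, so $\Phi_k$ has $O(k)$ of them. This proves (a).

For (b), let $f\in\mathcal G_j$. A convex cell in $X$ has perimeter at most $32$. Its points within distance $\varepsilon_j$ of its boundary therefore have area at most $32\varepsilon_j$. Removing these points from $\Omega$, for all cells, leaves area at least $1/(2n)$. Each remaining point is the center of an $\varepsilon_j$-disc inside its cell, so that cell is mixed. These discs meet no region boundary, so further cuts along those boundaries do not affect the argument. Finally, decrease $c$ so that $c\le\min\{p/2,1/(2n)\}$. ∎

Written without sharing subformulas, $\Phi_k$ has length $2^{O(k)}$. The bound is thus non-elementary in the written length as well.

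**Remark 1.** The analysis in [1] assumes a bound on the RKHS norm, and Theorem 1 covers that assumption too. Let $e_\alpha$ be the basis (1) for the unit squared-exponential kernel, centered at $0$. The series $\sum_\alpha2^{-|\alpha|}\zeta_\alpha e_\alpha$, with independent standard normal $\zeta_\alpha$, almost surely has finite norm in that RKHS. Its kernel satisfies Assumption 1 with $\ell=2$ and $g(x)=e^{-3|x|^2/8}$. Choose a norm bound that fails with probability at most $c/128$. Systems within this bound, which does not depend on $k$, still contribute error at least $c/2$ in (a) and probability at least $c/2$ in (b).

### C. Upper Bounds

**Proposition 5.** *Under Assumption 1, fix $\eta>0$ and finitely many regions, each bounded by finitely many curves of finite length.*

*(a) Every PCTL formula has a verifier with finitely many samples and error at most $\eta$.*

*(b) If the formula has no unbounded until and looks at most $H\ge1$ steps ahead, then $2^{2^{O(H)}}$ samples suffice.*

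Thus each problem in Theorem 1 can be solved with finitely many samples, and the tower cannot be obtained with bounded operators alone.

## VI. Conclusion

For planar systems with two actions drawn from a squared-exponential GP prior, nested PCTL formulas can require non-elementary numbers of samples and convex cells at a fixed accuracy. No improvement to the error bounds, sampling, or convex refinement in [1] can give elementary guarantees for all of PCTL.

The result is asymptotic. The constant $c$ is not explicit and is presumably tiny. The width $w$ is selected by averaging, and each $\Phi_k$ is selected from four candidates by a pigeonhole argument. We do not prove a matching upper bound for unbounded formulas. Our proof also needs two actions, and we leave the case of a single action open.

## Appendix

### Proof of Proposition 1

The two actions are independent, so it suffices to treat each separately. For $h\in\mathcal U_a$, let $\omega(h)$ be the rotation number on its invariant circle, represented by a real number near zero.

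Let $h,h'\in\mathcal U_a$, and let $D$ be the largest radial distance between their circles. Invariance and (5) give $D\le D/2+O(\|h-h'\|_\infty)$ in the attracting case, and $2D\le D+O(\|h-h'\|_\infty)$ in the repelling case. So the circles, and the induced maps of the polar angle, differ by $O(\|h-h'\|_\infty)$. In particular, $\omega(\cdot)$ is continuous.

If $\omega(h)$ is Diophantine, conjugate both angle maps by the diffeomorphism that Lemma 2 gives for $h$. The first becomes a rotation and the second stays uniformly close to it. Hence
$$
|\omega(h')-\omega(h)|\le K_h\|h'-h\|_\infty. \tag{12}
$$

Composing $F_a$ with a small rotation shows that $\omega(\cdot)$ is not constant. By density, there are $h_0,h_1\in\mathcal U_a\cap\mathcal H^2$ with different rotation numbers. Put $e=h_1-h_0$. For every $h$ in a small open ball around $h_0$, the segment $\{h+te:0\le t\le1\}$ lies in $\mathcal U_a$, and its endpoints have different rotation numbers.

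Let $I_h$ be the set of $t\in[0,1]$ for which $\omega(h+te)$ is Diophantine. By (12), $I_h$ is a countable union of sets on which $t\mapsto\omega(h+te)$ is Lipschitz. Its image contains every Diophantine number in an interval, so $|I_h|>0$.

The ball around $h_0$ has positive prior probability. By Fubini's theorem, there is a $t$ such that, with positive probability, $f_a+te$ lies in $\mathcal U_a$ and has Diophantine rotation number. Translation by $te$ preserves null sets, so the same holds for $f_a$. ∎

### Proof of Proposition 2

*Separation of scales.* Clearly $m_j\le M_j$. We claim that, for $n\ge60$,
$$
m_{j+1}\ge nM_j\qquad(j\ge1). \tag{13}
$$
For $j=1$ this is an equality, and for $j=2$ it follows from $2^{n/3}\ge n^3$. If it holds for $j$ and $j+1$, then $m_{j+2}\le2^{M_j}\le2^{m_{j+1}/n}$, and so
$$
nM_{j+2}\le n\,2^{5m_{j+1}/n}+m_{j+2}\le(n+1)2^{5m_{j+1}/n}\le2^{m_{j+1}/3}\le m_{j+3}.
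$$

The proposition is immediate for $j=1,2$. Assume it for $j$ and $j+1$. All requirements on $n$ below are independent of $j$.

*Two consequences of the hypothesis.* By (i), (6), and (8),
$$
y\models\tau_j\ \text{ and }\ \operatorname{run}(y)\ge m_{j+1}\quad\Longrightarrow\quad|y-z_1|\le K2^{-m_j}. \tag{14}
$$
Let $D_j$ be the disc of radius $2^{-3m_j/4}$ around $z_1$. For large $n$, it lies in $R$ and contains the points in (14). Its image under $G$ lies in $S$, within $\delta_j$ of $z_2$. Its radius is at most $\delta_{j+1}$. So (ii) gives, for $y\in D_j$,
$$
y\models\tau_j\iff\operatorname{run}(Gy)\ge N_j(z_2),\qquad
y\models\psi_{j+1}\iff\operatorname{run}(y)\ge N_{j+1}(z_1). \tag{15}
$$

*Part (i).* Suppose that $T^ix$ and $T^{i'}x$ satisfy $\tau_j$, where $i<i'$ and $\operatorname{run}(x)\ge i'+m_{j+1}$. By (14), both points are within $K2^{-m_j}$ of $z_1$. Apply (7) to $T^ix$ and $z_1$ for $q=i'-i$ steps. This gives $|T^qz_1-z_1|\le K2^{-m_j}$, hence $\|q\omega\|\le K2^{-m_j}$. Since $\omega$ is Diophantine,
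$$
i'-i\ge 2^{m_j/2}/K\ge m_{j+2}. \tag{16}
$$
The times in (10) meet these conditions, which proves (i) for $j+2$.

*Part (ii).* Fix $z\in\{z_1,z_2,z_3\}$. By (6) and (15), every point of $\mathcal C$ within $4^{-M_j}/K$ of $z_1$ satisfies $\tau_j$. By (3), the orbit of $z$ visits this arc in every block of $K16^{M_j}$ steps. Let $i_1<i_2$ be the first two times at which $T^iz\models\tau_j$. Using (16) for the lower bound, we get
$$
m_{j+2}\le i_2\le32^{M_j}.
$$
Define $N_{j+2}(z)=i_2+N_{j+1}(z_1)$, which lies in $[m_{j+2},M_{j+2}]$.

Let $|x-z|\le\delta_{j+2}$. We claim that, if $i\le i_2$ and $\operatorname{run}(x)\ge i+m_{j+1}$, then
$$
T^ix\models\tau_j\iff T^iz\models\tau_j. \tag{17}
$$
By (6) and (7), the two points are within $K\delta_{j+2}$ of each other. If either satisfies $\tau_j$, then both lie in $D_j$, by (13) and (14). By (15), it remains to compare the runs of their images under $G$ up to length $M_j$.

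Let $l<M_j$. As long as their earlier iterates lie in $R$, the points $T^lGT^ix$ and $T^lGT^iz$ are at distance at most
$$
K^{M_j+1}\delta_{j+2}\le K^{M_j+1}2^{-nM_j/2}.
$$
By (9), the second point is at distance at least $K^{-1}(32^{M_j}+M_j)^{-3}$ from $\partial R$. For large $n$, this exceeds the preceding bound. So both points lie in $R$ or neither does, which proves (17).

Suppose now that $\operatorname{run}(x)\ge N_{j+2}(z)$. By (17), $\tau_j$ holds along the orbit of $x$ at times $i_1$ and $i_2$. By (14) and (15), $\psi_{j+1}$ holds at time $i_2$. Thus $x\models\psi_{j+2}$.

Conversely, let $i<i'$ be as in (10), so that $\operatorname{run}(x)\ge i'+m_{j+1}$. If $i'<i_2$, then (17) gives two times before $i_2$ at which the orbit of $z$ satisfies $\tau_j$, a contradiction. Hence $i'\ge i_2$. By (14) and (15), $\operatorname{run}(T^{i'}x)\ge N_{j+1}(z_1)$. Therefore $\operatorname{run}(x)\ge N_{j+2}(z)$. ∎

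### Proof of Proposition 3

Write $m=m_j$, $N=N_j(z_3)$, and $\varepsilon=\varepsilon_j$. By Lemma 2, we can parametrize $\Gamma$ by $y(u)$, $u\in\mathbb R/\mathbb Z$, so that $y(0)=y_*$ and $f_2y(u)=y(u+\omega')$. Put $x(u)=f_1y(u)$. Reversing the signs of $u$ and $\omega'$ if needed, we may assume that $x(u)$ crosses $\mathcal C$ outward at $u=0$. Its direction there is nearly radial.

*Step 1: The window on $\Gamma$.* Call $x\in R\setminus\mathcal C$ *black* if the last point of its run lies outside $Z$, and *white* otherwise. Its *type* consists of its color, its run length, and the sign of $\xi(x)$. Since $\Lambda$ is close to $3$, the run visits $R^\pm$ exactly when $\pm\xi(x)>0$. It visits $R\setminus Z$ exactly when $x$ is black.

Write $x\prec x'$ if $|x'|-|x|>|\arg(x'/x)|$. Both $\varrho$ and $\xi$ increase along this order. The map $T$ preserves it on $R$, because $DT$ is close to $\operatorname{diag}(3,1)$ in polar coordinates. Consequently,
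$$
x\prec x'\prec x''\text{ with }x,x''\text{ of the same type}\quad\Longrightarrow\quad x'\text{ has that type}. \tag{18}
$$
Near $u=0$, the curve $x(u)$ is increasing for $\prec$. So each type occupies an interval of parameters, which we call a *band*.

During the run of $x(u)$, the points $T^ix(u)$ and $T^iz_3$ are ordered. Their distance is therefore at most $3|\xi(T^ix(u))|$, and these distances sum to less than one. By (5), for $l\le\operatorname{run}(x(u))$,
$$
\xi(T^lx(u))\approx D_l\,u,\qquad D_l=(\xi\circ x)'(0)\prod_{i<l}\Lambda(T^iz_3).
$$
Here $\approx$ means equality up to a factor in $[0.99,1.01]$. It holds uniformly in $l$ for small $u$, because $\log\Lambda$ has a small Lipschitz constant.

Bands end where $\varrho(T^lx(u))$ equals $\pm w$ or $\pm2w/3$. As $\varrho-\xi$ is uniformly small, their endpoints are $\pm w/D_l$ and $\pm2w/(3D_l)$, up to factors in $[0.98,1.02]$. Also, $D_{l+1}/D_l$ is close to $3$. In a fixed neighborhood of $u=0$, we conclude that:

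- On each side of $0$, the bands alternate in color, and the ratio of the outer to the inner endpoint of each band lies in $[1.4,2.1]$.
- The set $\{u:\operatorname{run}(x(u))\ge N\}$ is an interval $(-h^-,h^+)$, where $h^\pm\le K2^{-m}$ and $\max h^\pm\le1.1\min h^\pm$.

*Step 2: Both colors are common at the first entrance.* Let $h_0=\min h^\pm$, and let $q\ge1$ be least with $\|q\omega'\|<h_0$. Choose the sign $+$ if $q\omega'\in(0,h_0)$ modulo one, and the sign $-$ otherwise. The two cases are mirror images, so we treat $+$. Put $\phi=\phi_j^+$, $W=W_j^+$, $h=h^+$, and $J=(0,h)$.

The rotation orbit of $u$ first enters $J$ at time $i$ exactly when $u+i\omega'$ belongs to
$$
J_i=J\setminus\bigcup_{l=1}^i(J+l\omega').
$$
Thus $|J_i|$ is nonincreasing and $\sum_{i\ge0}|J_i|=1$. Let $q^+$ and $q^-$ be the least positive integers with $q^+\omega'\in(0,h)$ and $q^-\omega'\in(-h,0)$ modulo one. Call these residues $s^+$ and $-s^-$, and put $Q=\max q^\pm$.

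The intervals $J+s^+$, $J-s^-$, and $J+s^+-s^-$ cover $J$. So $J_i$ is empty for $i\ge q^++q^-$, and monotonicity gives $\sum_{i<Q}|J_i|\ge1/2$.

Let $i<Q$. If $q^+<q^-$, then $J$ has been cut only from the right, so $J_i$ is an interval with left endpoint $0$. If $q^-<q^+$, it has been cut only from the left. In that case every shift has size at least $h_0$, because $i<q^+\le q$. Hence $J_i\supset(h-h_0,h)$.

In both cases, $J_i\supset(r/10,r)$ with $r=\sup J_i$. Since $2.1^3<10$, this interval contains a whole band of each color. Each such band has length at least $r/25\ge|J_i|/25$.

For either color, let $U$ be the set of $u$ whose first entrance into $J$ has that color. We have shown that $|U|\ge1/50$.

*Step 3: Both colors are common in short arcs.* Let $I$ be a closed arc of length $s$. By (3), the circle is covered by at most $3/s$ arcs $I+i\omega'$ with $0\le i\le Ks^{-2}$. If $u+i\omega'\in U$, then $u\in U$ unless the orbit of $u$ enters $J$ before time $i$. Thus $|U\cap(I+i\omega')|\le|U\cap I|+ih$. Summing over the cover gives
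$$
|U\cap I|\ge s/150-Ks^{-2}2^{-m}. \tag{19}
$$

*Step 4: Orbits near $\Gamma$.* Extend $u$ to $P$ so that it is constant on rays from $4$. In the coordinates $(b,u)$,
$$
f_2(b,u)=(\lambda b,\ u+\omega'+\beta b),
$$
where $\lambda$ and $\beta$ are $C^1$ and $1/4\le\lambda\le1/2$. Fix $b_0$ with $0<|b_0|\le2/n$, and write $y_i=(b_i,u_i)=f_2^i(b_0,u)$. Then $|b_i|\le2^{-i}|b_0|$. With primes denoting derivatives in $u$, and with $L_i=b_i'/b_i$,
$$
|L_{i+1}-L_i|\le K\big(|b_iL_i|+|u_i'|\big),\qquad |u_{i+1}'-u_i'|\le K|b_i|\big(|L_i|+|u_i'|\big).
$$
We start from $L_0=0$ and $u_0'=1$. Since $b_0$ is small and $\sum i2^{-i}<\infty$, induction gives $|L_i|\le Ki$ and $1/2\le u_i'\le2$. Therefore $u_i-i\omega'$ converges to a circle homeomorphism $\Theta(u)$ whose difference quotients lie in $[1/2,2]$. Setting $t_i=\Theta(u)+i\omega'$, we have
$$
|y_i-y(t_i)|\le K2^{-i}. \tag{20}
$$

We now discard two small sets of $u$.

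First, discard $u$ if $y_i\models W$ or $t_i\in J$ for some $i<m$. If $y_i\models W$, then $|\xi(f_1y_i)|\le2^{-m}$, and $y_i$ is close to $y_*$ by (8). In a fixed small neighborhood of $y_*$, the curve $u\mapsto y_i$ is a single arc that is $C^1$-close to $\Gamma$. Along that arc, $\xi\circ f_1$ increases at rate at least $1/K$. So the first discarded set has length at most $Km2^{-m}$.

Second, discard $u$ if, for some $i\ge m$, the phase $t_i$ is within $K_12^{-i}$ of $0$ or of a band endpoint. Here $K_1$ is a large constant depending only on $f$ and $w$. The endpoints approach $0$ geometrically, so their $s$-neighborhood has length $O(s\log(1/s))$. Summing over $i\ge m$ again gives length at most $Km2^{-m}$.

Take any remaining $u$ and any $i\ge m$ such that $y_i\models W$ or $t_i\in J$. By (8) and (20), $\|t_i\|\le K2^{-m}$ and $|f_1y_i-z_3|\le K2^{-m}\le\delta_j$. By (20) and the choice of $K_1$,
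$$
x(t_i-K_12^{-i})\prec f_1y_i\prec x(t_i+K_12^{-i}).
$$
The two outer parameters lie in the band of $t_i$. By (18), $f_1y_i$ has the type of $x(t_i)$. Proposition 2(ii) now shows that $y_i\models W$ and $t_i\in J$ both hold. Moreover, $y_i\models B$ exactly when $x(t_i)$ is black.

So, for every remaining $u$, the state $(b_0,u)$ satisfies $\phi$ exactly when the first entrance of $\Theta(u)$ into $J$ is black. This state does not satisfy $W$, so $\phi$ and $\mathsf{EX}\,\phi$ agree there, by (4).

*Step 5: Area.* A disc of radius $\varepsilon$ centered in $\Omega$ contains a $(b,u)$-square of side $\varepsilon/K$ on which $|b|\le2/n$. Consider a segment $b=b_0\ne0$ of this square. Apply (19) to its image under $\Theta$, pull back, and remove the discarded sets. Since $2^{-m}=\varepsilon^4$, each truth value is taken by both formulas on length at least
$$
\varepsilon/K-K\varepsilon^2-Km\varepsilon^4 .
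$$
For large $n$, the first term dominates. Integrating over $b_0$ shows that each truth value occupies a fraction at least $1/K$ of the disc. Taking $n\ge K$ completes the proof. ∎

### Proof of Proposition 4

Run both verifiers, using at most $d$ samples in total. Let $\hat v$ and $\hat v'$ be the indicators of their outputs for $\phi$ and $\mathsf{EX}\,\phi$. The true indicator for $\mathsf{EX}\,\phi$ is $v'(x)=v(f_1x)\vee v(f_2x)$. Let $E=\{\hat v\ne v\}$ and $E'=\{x\in X:\hat v'(x)\ne v'(x)\}$.

*Errors at successor states are rare.* For each $x$, the matrix $Df_a(x)$ is a nondegenerate Gaussian. So, almost surely, $\det Df_a\ne0$ almost everywhere, and $f_a$ pushes the uniform law on $X$ to a law with a density $\nu_{f,a}$. For every $M>0$,
$$
\Pr[f_ax\in E]\le M\,\mathbb E|E|+\mathbb E\int\nu_{f,a}\,\mathbf 1_{\{\nu_{f,a}>M\}}.
$$
The last term depends only on $\Pi$ and $M$, and tends to zero as $M\to\infty$. The same bound holds with $E-t$ in place of $E$. Choosing $M$ and then $c$, we make each of the events
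$$
x\in E',\qquad f_1x\in E,\qquad f_2x\in E,\qquad f_2x+t\in E
$$
have probability at most $\eta/12$. In particular,
$$
\Pr\big[\hat v'(x)\ne\hat v(f_1x)\vee\hat v(f_2x)\big]\le\eta/4. \tag{21}
$$

*The next state remains uncertain.* Let $x_1,\dots,x_d$ be the sampled points, padded to $d$ points if necessary, and let superscript $(1)$ denote the first coordinate. The function
$$
h(y)=g(y)\,e^{-|y-x|^2/2\ell^2}\prod_{i=1}^d\big(y^{(1)}-x_i^{(1)}\big)
$$
vanishes at all of them. Expanding it in the basis (1) gives $\|h\|_\kappa\le(\ell+8)^d\sqrt{d!}$. Except with probability $1/d$ over $x$, we have $|x^{(1)}-x_i^{(1)}|\ge d^{-2}$ for every $i$. In that case (2) gives, for large $d$,
$$
\sigma_2(x)\ge\big(\min_Xg\big)\big((\ell+8)d^3\big)^{-d}\ge2^{-d^2}.
$$

*Shifting the next state.* Condition on the samples, the verifiers' randomness, $x$, and $t$. Then $\hat v$ and $\hat v'$ are fixed, and $f_2x$ is Gaussian with covariance $\sigma_2(x)^2I$, independently of $f_1x$. Adding $t$ changes its law by at most $|t|/\sigma_2(x)$ in total variation. So (21) yields
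$$
\Pr\big[\hat v'(x)\ne\hat v(f_1x)\vee\hat v(f_2x+t)\big]\le\eta/4+1/d+2^{-d^2}.
$$
Replacing the three estimates by the true values adds at most $\eta/4$. For large $d_0$, the total is at most $\eta$. ∎

### Proof of Proposition 5

(a) By induction on the formula, the indicator of $\mathrm{Sat}_f(\phi)$ is jointly Borel in $(f,x)$. The values of $f$ on a dense sequence determine $f$ on $X$. By martingale convergence, the posterior probability that $x\models\phi$ tends to this indicator in $L^1$. Outputting the states where it exceeds $1/2$ therefore gives an error that tends to zero.

(b) Here $K$ depends only on $\eta$, $\Pi$, and the regions. The determinant of a standard Gaussian $2\times2$ matrix has a bounded density, so $\mathbb E|\{x\in X:|\det Df_a(x)|\le s\}|=O(s)$. Apply Markov's inequality at dyadic $s$. With probability at least $1-\eta/128$, we get
$$
\|f\|_{C^2(X)}\le K,\qquad |\{x\in X:|\det Df_a(x)|\le s\}|\le K\sqrt s\quad(0<s\le1,\ a=1,2).
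$$
The complementary event contributes at most $\eta/2$ to the error, so assume these bounds.

Cut $X$ into $O(s^{-2})$ squares whose side is a small multiple of $s$. The map $f_a$ is injective on each square that contains a point with $|\det Df_a|>s$. For a Borel set $Y$ with $0<|Y|\le1$, the choice $s=|Y|^{2/7}$ gives
$$
|X\cap f_a^{-1}Y|\le K\big(\sqrt s+s^{-3}|Y|\big)\le K|Y|^{1/7}.
$$
The final bound is trivial for $|Y|>1$.

A grid of $O(\varepsilon^{-2})$ samples gives an estimate $\hat f$ within $\varepsilon$ of $f$ on $X$. Output $\mathrm{Sat}_{\hat f}(\phi)$. The true computation tree of $x$ up to depth $H$ has fewer than $2^{H+1}$ states. The verdict at $x$ can be wrong only if one of them lies within $K^H\varepsilon$ of the boundary of $X$ or of a region. Iterating the preimage bound shows that such $x$ have area at most
$$
2^{H+1}K^2\big(K^{H+1}\varepsilon\big)^{7^{-H}}.
$$
This is at most $\eta/2$ for a choice of $\varepsilon$ with $\log(1/\varepsilon)=O(H7^H)$. ∎
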